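\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newcommand{\OP}{O_{\mathbb P}^{\mathrm{unif}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\setlist{itemsep=2pt,leftmargin=*}

\title{Separating Network Strength from Composition:\\ A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

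\begin{abstract}
When a network is seen only through noisy reports, a change in its
composition can pass for a change in the strength of transmission.
Papamichalis, Ruane and Papamichalis found the exact first-order condition
under which outcomes and reports together separate the two. We give a simpler
proof of their identification theorem, including all the additional claims of
its supplementary version. One reflection and the triangle inequality show
that the Hellinger distance, minimized over all nuisance parameters, is to
first order the length of a least-squares residual. The three information
matrices of the theorem follow together, and no score is computed. The same
residual gives a short proof of their uniform path expansion, and hence of
their simultaneous band, under fewer conditions.
\end{abstract}

\noindent\textit{Keywords:} identification; efficient information; Hellinger
distance; mirror reports; one-step estimation.

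\section{Introduction}

Suppose that a country's growth begins to track its trading partners less
closely. Transmission may have weakened, or the country may have moved toward
other partners. Trade reports help to decide, but they carry errors and biases
of their own. \citet{PRP}, henceforth PRP, model outcomes and reports jointly.
Their main result, Theorem~6.1, says exactly when the model separates strength
from composition to first order.

The standard route to such a result, which PRP follow, is to derive the scores
of each channel, project off the nuisance scores, and add the resulting
information matrices. We ask how much of that calculation is needed.

The obstacle is the unknown covariance. With the covariance fixed, finding the
nuisance values that best conceal a change in the target is a least-squares
problem. What must be shown is that moving the covariance conceals nothing
further to first order. Reflection shows this directly. A Gaussian law $P'$ is
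symmetric about its mean, so it is equally far from the true law $P$ and from
the reflection $P^*$ of $P$ through that mean. Its distance from $P$ is
therefore at least half the distance from $P$ to $P^*$, and these last two laws
have the same covariance.

Table~\ref{tab:compare} compares our argument with that of PRP, the only
earlier proof known to us. The closest general shortcut is that mean and
covariance scores have opposite parity under a symmetric density; see
\citet{DelmasAbeida}. That observation shortens one step of the score
calculation. We apply the symmetry to the laws themselves, which removes the
calculation and yields a bound valid at every distance from the truth.
Comparing a density with its reflection in Hellinger distance is an idea of
\citet{Beran}. Efficient information as the information of a hardest path goes
back to \citet{Stein}, and Hellinger moduli of functionals are studied by
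\citet{DonohoLiu}. Partialling out is due to \citet{FrischWaugh}, and
\citet{Rothenberg} relates information rank to local identification. The
estimator we analyze combines a Gauss--Newton step \citep{HartleyBooker} with
sample splitting \citep{Schick,DML}. For a different treatment of mismeasured
networks, based on low rank and sparsity, see \citet{LiPaulaWang}.

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. The first three rows concern the
identification theorem and the last two the path expansion.}
\label{tab:compare}
\begin{tabular}{p{0.21\textwidth}p{0.39\textwidth}p{0.30\textwidth}}
\toprule
task & PRP & this paper\\
\midrule
unknown covariances & mean and covariance scores; Gaussian third moments
 & one triangle inequality\\
information matrices & a projection for each channel; additivity of efficient
 information & one Jacobian and its two row blocks\\
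paired reports & propagation along graph components & an explicit formula for
 $W$\\
\midrule
estimated covariances & integral formula for $V^{-1/2}$; perturbation of
 projections & monotonicity of a minimum\\
pilot error & second-order expansion of the random score & an exact identity\\
\bottomrule
\end{tabular}
\end{table}

There are two contributions. First, we derive the identification theorem
(Theorem~\ref{thm:id}) from one elementary inequality (Lemma~\ref{lem:reflect})
and inspection of the means. PRP's proof is also elementary, so the gain lies in
needing fewer ingredients. The dimension counts and the final elimination of
the strength coordinate are essentially theirs. Second, we reprove their path
expansion (Theorem~\ref{thm:path}) with one derivative fewer and with no
condition on the dimension or conditioning of the nuisance designs. Their band
(Theorem~\ref{thm:band}) then follows much as in their paper.

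The model, the estimator and the conclusions of the three theorems are due to
PRP. We use none of their results. Complete proofs are in the Supplement, where
Section~\ref{sec:S1} alone proves the main theorem.

\paragraph{Notation.}
$M_A$ is the orthogonal projection onto $\col(A)^\perp$, and $A^\dagger$ is the
Moore--Penrose inverse. Norms are Euclidean or operator norms, and
$\sigma_{\min}(A)=\min_{\norm u=1}\norm{Au}$. For laws with densities $p,p'$
we scale the Hellinger distance as
$\rho(P,P')=2\norm{\sqrt p-\sqrt{p'}}_{L^2}$. The standard normal distribution
function and density are $\Phi$ and $\phi$.

\section{The outcome--report model}
\label{sec:model}

\subsection{Network and channels}

Fix a date, and condition on the designs, the lag vector $y_-\in\R^N$, and the
set $\mathcal E$ of eligible dyads, which meets every receiving row. Let $C$ be
the row-incidence matrix of $\mathcal E$. Composition is described by a
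differentiable chart $m(\eta)\in\R^{\mathcal E}$, $\eta\in\R^q$, with
$C^\T m=0$ and derivative $\dot m$ of rank $q$. Put
\[
W_{ij}(\eta)=\frac{\exp m_{ij}(\eta)}{\sum_{k:(i,k)\in\mathcal E}\exp m_{ik}(\eta)},
\qquad g(\eta)=W(\eta)y_-,\qquad G=Dg .
\]
Outcomes and reports are independent, with
\begin{equation}
Y\sim\Nor\{X\gamma+\beta g(\eta),\Sigma\},\qquad
z\sim\Nor\{U\lambda+Am(\eta),\Omega\}.
\label{eq:model}
\end{equation}
Here $A$ maps dyads to reports, and $U=[AC,B]$ carries the row levels $\kappa$
and the declared reporter biases. The target $\theta=(\beta,\eta)\in\R^d$,
$d=q+1$, consists of strength and composition. The nuisances $\gamma$,
$\lambda$ and $(\Sigma,\Omega)$ vary independently of the target and of one
another. The covariances range over any family of positive-definite matrices,
so mirror reports may be correlated. As in PRP, the truth is an interior point
at which the model is differentiable in quadratic mean (DQM).

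\subsection{Residuals and information}

Each channel, and the two stacked together, is an experiment of the form
\begin{equation}
O\sim P_{\theta,c,V}=\Nor\{\mu(\theta)+Zc,V\}.
\label{eq:general}
\end{equation}
Unprimed parameters denote the truth and $P$ denotes its law. Choose $L$ with
$L^\T L=V^{-1}$ and define the residualizer $R=M_{LZ}L$. By least squares,
\begin{equation}
\norm{Rx}^2=\min_a\,(x+Za)^\T V^{-1}(x+Za),\qquad \ker R=\col(Z).
\label{eq:ls}
\end{equation}

Along a DQM path $P_\epsilon$ through $P$, the ratio
$\rho(P,P_\epsilon)/|\epsilon|$ tends to the $L^2(P)$ norm of the score. If the
target moves as $\theta+\epsilon u$, that score is the target score in direction
$u$ plus an arbitrary nuisance score. Since projecting off a subspace minimizes
the norm, the usual efficient information $\I$ is given by
\begin{equation}
(u^\T\I u)^{1/2}=\inf\,\lim_{\epsilon\to0}\frac{\rho(P,P_\epsilon)}{|\epsilon|},
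\label{eq:info}
\end{equation}
with the infimum over these paths. Following PRP, local identification is meant
in the regular, first-order sense $\I\succ0$. We also use the profiled distance
\[
\Delta(\theta')=\inf_{c',V'}\rho(P,P_{\theta',c',V'}).
\]

\section{The one-step path estimator}
\label{sec:estimator}

This section is needed only for Theorems~\ref{thm:path} and~\ref{thm:band}. At
date $t\le T_n$, the stacked held-out data of fold $k\le K_f$ are
$O_{tk}=\mu_{tk}(\theta_t)+Z_{tk}c_t+\varepsilon_{tk}$, with covariance
$V_{tk}=\diag(\Sigma_{tk},\Omega_{tk})$ and residualizer $R_{tk}$. Define
\begin{align*}
e_{tk}(\theta)&=R_{tk}\{O_{tk}-\mu_{tk}(\theta)\},&
J_{tk}(\theta)&=R_{tk}D\mu_{tk}(\theta),\\
S_t&=\sum_kJ_{tk}(\theta_t)^\T e_{tk}(\theta_t),&
\I_t&=\sum_kJ_{tk}(\theta_t)^\T J_{tk}(\theta_t).
\end{align*}
Training data supply a pilot $\theta^0_{tk}$ and an estimate
$\widehat V_{tk}\succ0$. Let $\widehat e_{tk}$ and $\widehat J_{tk}$ be the
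residual and Jacobian built from $\widehat V_{tk}$ and evaluated at the pilot.
The estimator defined in PRP's equations (11)--(14) is
\[
\widehat\theta_t=\widehat\I_t^{\ominus}\sum_k\widehat J_{tk}^\T
(\widehat J_{tk}\theta^0_{tk}+\widehat e_{tk}),\qquad
\widehat\I_t=\sum_k\widehat J_{tk}^\T\widehat J_{tk}.
\]
Here $\widehat\I_t^\ominus=\widehat\I_t^{-1}$ if
$\lambda_{\min}(\widehat\I_t)\ge c_In/2$, and
$\widehat\I_t^\ominus=2(c_In)^{-1}I_d$ otherwise.

\subsection{Conditions}

Limits, the constants in $\lesssim$, and the stochastic order $\OP$ are uniform
over a class $\mathcal P_n$ of laws. Constants do not depend on $t$ or $k$. Put
$\ell_n=\log(2T_nK_f)$.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item \textbf{Folds.} The integers $d$ and $K_f$ are fixed. The true
parameters, the designs, $\theta^0_{tk}$ and $\widehat V_{tk}$ are measurable
for a sigma-field $\mathcal T_{tk}$, given which
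$\varepsilon_{tk}\sim\Nor(0,V_{tk})$.
\item \textbf{Noise.} $V_{tk}\succeq v_0I$ for a fixed $v_0>0$.
\item \textbf{Smoothness.} $\norm{J_{tk}}+\norm{DJ_{tk}}\lesssim\sqrt n$ on a
ball of fixed radius about $\theta_t$.
\item \textbf{Information.} $c_InI_d\preceq\I_t\preceq C_InI_d$ for fixed
positive $c_I,C_I$.
\item \textbf{Training rates.} There are deterministic $a_n,\delta_n\to0$ such
that the intersection $E$ of the events
$E_{tk}=\{\norm{\theta^0_{tk}-\theta_t}\le a_n,\
\norm{\widehat V_{tk}-V_{tk}}\le\delta_n\}$ has probability tending to one.
\end{enumerate}

All five follow from PRP's (E1)--(E6). We have dropped their fixed nuisance
dimension, their eigenvalue bounds on the nuisance designs, their bounds on
$D^2J_{tk}$ and on the feasible Jacobians, and independence across folds. The
first omission matters for networks, where the number of row levels grows
with~$N$.

\section{Identification and path inference}

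\subsection{The condition at one date}

Let $R_y=M_{L_yX}L_y$ and $R_z=M_{L_zU}L_z$ be the residualizers of the two
channels in \eqref{eq:model}, and set
\[
r=R_yg(\eta),\quad H=R_yG(\eta),\quad Q=R_zA\dot m(\eta),\quad K_c=Q^\T Q,\quad
B_c=\begin{pmatrix}r&\beta H\\0&Q\end{pmatrix}.
\]
The next statement combines PRP's Theorem~6.1 with the longer version in their
Section~S2.

\begin{theorem}[Identification of strength and composition]
\label{thm:id}
In the model of Section~\ref{sec:model} the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item \emph{Outcomes.} The efficient information in $Y$ is
$\I_Y=[\,r\ \ \beta H\,]^\T[\,r\ \ \beta H\,]$, so $Y$ identifies $\theta$
locally exactly when $\rank[\,r\ \ \beta H\,]=q+1$. At $\beta=0$ the law of $Y$
does not depend on the network.

Let $W$ instead range over all zero-diagonal row-stochastic matrices. Suppose
the off-diagonal part $w_i$ of row $i$ is positive, and let $x_i$ be $y_-$ with
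entry $i$ deleted. With $\beta\ne0$ and everything else fixed, the positive rows
giving the same outcome law form the fiber
\[
\{w\in\R^{N-1}_{++}:\mathbf 1^\T w=1,\ x_i^\T w=x_i^\T w_i\}.
\]
Its dimension is $N-1-\rank[\mathbf 1\ \ x_i]$, which is $N-3$ for nonconstant
$x_i$ and $N-2$ for constant $x_i$. If rows are not normalized and
$W=s\overline W$, each admissible rescaling $(\beta,s)\mapsto(\beta/a,as)$
preserves the outcome law.

\item \emph{Reports.} The efficient information for $\eta$ in $z$ is $K_c$.
Local identification from $z$ is equivalent to $\rank Q=q$, and also to
$A\dot m(\eta)h\notin\col([AC,B])$ for all $h\ne0$.

\item \emph{Both channels.} The efficient information in $(Y,z)$ is
\[
\I_c=B_c^\T B_c=
\begin{pmatrix}r^\T r&\beta r^\T H\\ \beta H^\T r&\beta^2H^\T H+K_c\end{pmatrix}.
\]
Local identification is equivalent to $\ker B_c=\{0\}$, and also to
\begin{equation}
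r\ne0\quad\text{and}\quad K_c+\beta^2H^\T M_rH\succ0 .
\label{eq:criterion}
\end{equation}
The second requirement reads $\ker Q\cap\{h:Hh\in\Span(r)\}=\{0\}$ when
$\beta\ne0$, and $K_c\succ0$ when $\beta=0$.

\item \emph{Paired reports.} Suppose each $(i,j)\in\mathcal E$ has an exporter
and an importer report, with
\[
\mathbb Ez^E_{ij}=\kappa_i+m_{ij}(\eta)+a^E_j,\qquad
\mathbb Ez^I_{ij}=\kappa_i+m_{ij}(\eta)+a^I_i .
\]
Then the report law determines $W$ on $\mathcal E$ globally. To determine the
linear nuisances appearing in these means, one location normalization per
component of the receiver--supplier graph is necessary and sufficient. If an
unrestricted dyad effect is added to both reports, then $Q=0$ and the report law
is compatible with every $\eta$.

\item \emph{Geometry.} The quadratic form of $\I_c$ at $(b,h)$ is
$\norm{rb+\beta Hh}^2+\norm{Qh}^2$. For any invertible coordinate scaling
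$\Lambda$, the joint experiment satisfies
\[
\sigma_{\min}(B_c\Lambda)=\liminf_{u\to0}\Delta(\theta+\Lambda u)/\norm u ,
\]
and this number is zero exactly when local identification fails. If
$X=[X_0,y_-]$ and the vectors $u_*=M_{L_yX_0}L_yy_-$ and
$v_*=M_{L_yX_0}L_yg(\eta)$ are nonzero, then
$\norm r^2=\norm{v_*}^2\{1-\cos^2(u_*,v_*)\}$.
\end{enumerate}
\end{theorem}

PRP propose the singular value in (e) as a sensitivity diagnostic. The limit
formula, a by-product of our proof, says what it measures.

\subsection{Expansion along the path}

\begin{theorem}[Uniform expansion; PRP, Theorem 6.2]
\label{thm:path}
Under \textup{(A1)--(A5)}, $\min_t\lambda_{\min}(\widehat\I_t)\ge c_In/2$ with
probability tending to one, and
\begin{align*}
\max_t\norm{\widehat\theta_t-\theta_t-\I_t^{-1}S_t}
 &=\OP\{a_n^2+(a_n+\delta_n)\sqrt{\ell_n/n}\},\\
\max_t\norm{\widehat\theta_t-\theta_t}&=\OP(\sqrt{\ell_n/n}+a_n^2),\\
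\max_tn^{-1}\norm{\widehat\I_t-\I_t}&=\OP(a_n+\delta_n).
\end{align*}
\end{theorem}

\subsection{A band for the strength path}

Let $v_t$ and $\widehat v_t$ be the $(1,1)$ entries of $\I_t^{-1}$ and
$\widehat\I_t^\ominus$. For fixed $\alpha\in(0,1)$, let
$\tau_n=\Phi^{-1}[\{1+(1-\alpha)^{1/T_n}\}/2]$ be the critical value of
\citet{Sidak}.

\begin{theorem}[Simultaneous coverage; PRP, Theorem 6.3]
\label{thm:band}
Assume \textup{(A1)--(A5)} and
$b_n:=\sqrt{n\ell_n}\,a_n^2+(a_n+\delta_n)\ell_n\to0$. Suppose that for some
filtration $(\mathcal F_{n,t})$ the score $S_t$ is adapted, $\I_t$ is
predictable, and $S_t\mid\mathcal F_{n,t-1}\sim\Nor(0,\I_t)$. Then, uniformly
over $\mathcal P_n$,
\[
P\{|\widehat\beta_t-\beta_t|\le\tau_n\sqrt{\widehat v_t}
\text{ for all }t\le T_n\}\to1-\alpha .
\]
\end{theorem}

\section{Boundaries of the identification statement}

Two conventions in Theorem~\ref{thm:id}, both inherited from PRP, cannot be
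removed.

\paragraph{The criteria are first order.}
When the information is positive definite, Lemma~\ref{lem:reflect} shows that no
other nearby target reproduces the true law, however distant its nuisances. The
converse fails. Take linearly independent row-centered vectors $v,w$, and let
$A=I$, $B=v$ and $m(\eta)=\eta v+\eta^3w$. At $\eta=0$ the chart has rank one
and $Q=0$. Yet $R_z\mathbb Ez=\eta^3R_zw$ determines $\eta$.

\paragraph{The kernel condition does not replace $r\ne0$.}
If $y_-$ is constant and lies in $\col(X)$, then $g(\eta)=y_-$ and $r=0$.
Strength is then unidentified even when $Q$ is injective.

\section{Conclusion}

In this model the data reveal the target through one object, the mean taken
modulo the nuisance columns. Reflection shows that unknown covariances do not
alter its first-order geometry, so local identification is injectivity of its
Jacobian. The least-squares description of the same object controls estimated
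covariances along the path. We have not treated PRP's results on plug-in
regressions, non-Gaussian scores, weak identification, misspecification or
change points.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proof of the identification theorem}
\label{sec:S1}

Let $\psi(x)=\{8(1-e^{-x^2/8})\}^{1/2}$ for $x\ge0$. This function is
increasing, and $\psi(x)/x\to1$ as $x\downarrow0$.

\begin{lemma}[Reflection bound]
\label{lem:reflect}
In the experiment \eqref{eq:general}, put $J=R\,D\mu(\theta)$ and
$x=\norm{R\{\mu(\theta')-\mu(\theta)\}}$. Then
\[
\tfrac12\psi(2x)\le\Delta(\theta')\le\psi(x).
\]
Moreover, $\Delta(\theta+u)=\norm{Ju}+o(\norm u)$, and the efficient
information is $J^\T J$.
\end{lemma}

\begin{proof}
By the parallelogram law, the geometric mean of the densities of $\Nor(\nu,V)$
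and $\Nor(\nu',V)$ is $\exp\{-\norm{L(\nu'-\nu)}^2/8\}$ times the density of
$\Nor\{(\nu+\nu')/2,V\}$. These two laws are therefore at distance
$\psi(\norm{L(\nu'-\nu)})$. Taking $V'=V$ and the least-squares value
\begin{equation}
c'=c-(LZ)^\dagger L\{\mu(\theta')-\mu(\theta)\}
\label{eq:best}
\end{equation}
gives distance exactly $\psi(x)$, which is the upper bound.

Now write $P=\Nor(\nu,V)$, and let $P'=\Nor(\nu',V')$ be any law with target
$\theta'$. By \eqref{eq:ls}, $\norm{L(\nu'-\nu)}\ge x$. Reflection through the
point $\nu'$ preserves $\rho$, fixes $P'$, and sends $P$ to
$P^*=\Nor(2\nu'-\nu,V)$. Hence
\[
\psi(2x)\le\rho(P,P^*)\le\rho(P,P')+\rho(P',P^*)=2\rho(P,P'),
\]
which is the lower bound.

At $\theta'=\theta+u$, both bounds equal $\norm{Ju}+o(\norm u)$. So every path
in \eqref{eq:info} has limit at least $\norm{Ju}$, and the differentiable path
\eqref{eq:best} attains this value.
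\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
\emph{Step 1: one Jacobian.}
For $O=(Y,z)$ we have $Z=\diag(X,U)$ and $R=\diag(R_y,R_z)$, so
\[
R\mu(\beta',\eta')=\begin{pmatrix}\beta'R_yg(\eta')\\R_zAm(\eta')\end{pmatrix},
\qquad J=B_c .
\]
Each channel alone gives the corresponding row block. The lemma now yields
$\I_Y$, $K_c$ and $\I_c$, together with the quadratic form and the limit in (e).
A Gram matrix $J^\T J$ is positive definite exactly when $J$ is injective. With
$\ker R_z=\col(U)$, this gives the criteria in (a), (b) and (e), and the first
criterion in (c).

\smallskip\noindent\emph{Step 2: its kernel.}
If $r=0$, then $(1,0)\in\ker B_c$. If $r\ne0$, the equation $rb+\beta Hh=0$ has
a solution $b$, necessarily unique, exactly when $\beta M_rHh=0$. So
$(b,h)\mapsto h$ maps $\ker B_c$ bijectively onto
\[
\ker Q\cap\ker(\beta M_rH)=\ker(K_c+\beta^2H^\T M_rH).
\]
The right side gives \eqref{eq:criterion}, and the left side gives its two
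special forms. For the angle identity, apply \eqref{eq:ls} to $r$ and minimize
first over the coefficients of $X_0$. This leaves
$\norm r^2=\min_a\norm{v_*+au_*}^2=\norm{v_*}^2\{1-\cos^2(u_*,v_*)\}$.

\smallskip\noindent\emph{Step 3: the exact statements.}
The network enters the law of $Y$ only through $\beta Wy_-$. This gives the
claim at $\beta=0$, the rescaling, and the equations of the fiber. The fiber is
a nonempty relatively open subset of an affine space of codimension
$\rank[\mathbf 1\ \ x_i]$ in $\R^{N-1}$, which completes (a).

In (d), $\mathbb Ez^I_{ij}$ differs from $m_{ij}$ by a row constant. Hence
\[
W_{ij}=\frac{\exp\mathbb Ez^I_{ij}}
{\sum_{k:(i,k)\in\mathcal E}\exp\mathbb Ez^I_{ik}},
\]
and centering the rows of $\mathbb Ez^I$ recovers $m$. A change of linear
nuisances then preserves the means exactly when
$\delta a^I_i=\delta a^E_j=-\delta\kappa_i$ on every edge $(i,j)$. This leaves
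one free constant per component, and fixing one effect in that component
removes it. Finally, an unrestricted common dyad effect makes
$\col(A)\subseteq\col(U)$. Then $R_zA=0$, so $Q=0$, and $\lambda$ can cancel
any difference $A\{m(\eta')-m(\eta)\}$.
\end{proof}

\begin{remark}[Scope]
The two covariances may share parameters, since the proof never adds efficient
information across channels. The information formulas hold for any
differentiable exposure $g$. If the linear nuisances are confined to an open
set, \eqref{eq:best} remains admissible for $\theta'$ near $\theta$, which is all
that those formulas require.
\end{remark}

\section{Proof of the path expansion}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Put $q_n=a_n+\delta_n$. Take $n$ so large that $\delta:=\delta_n/v_0\le1/2$ and
$a_n$ is below the radius in (A3). We omit indices where possible, write $J$ and
$e$ for values at $\theta_t$, and let $\widehat R$ be the residualizer built
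from $\widehat V$.

\smallskip\noindent\emph{Step 1: an estimated covariance is a small reweighting.}
On $E_{tk}$ we have $(1-\delta)V\preceq\widehat V\preceq(1+\delta)V$. Inverting
these inequalities and taking the minimum in \eqref{eq:ls} gives
\[
\bigl|\norm{\widehat Rx}^2-\norm{Rx}^2\bigr|\le2\delta\norm{Rx}^2
\qquad\text{for all }x .
\]
Since $RR^\dagger$ is an orthogonal projection, the symmetric matrix
$\Xi=(R^\dagger)^\T(\widehat R^\T\widehat R-R^\T R)R^\dagger$ has norm at most
$2\delta$. Since $R$ and $\widehat R$ have the same kernel,
$\widehat RR^\dagger R=\widehat R$, and so
$\widehat R^\T\widehat R=R^\T(I+\Xi)R$. Set $\Gamma=(I+\Xi)J(\theta^0)$. This
matrix is $\mathcal T_{tk}$-measurable, and on $E_{tk}$, using (A3),
\begin{equation}
\widehat J^\T\widehat J=\Gamma^\T J(\theta^0),\qquad
\widehat J^\T\widehat e=\Gamma^\T e(\theta^0),\qquad
\norm{\Gamma-J}+\norm{J(\theta^0)-J}\lesssim q_n\sqrt n .
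\label{eq:weights}
\end{equation}
Thus $\max_t\norm{\widehat\I_t-\I_t}\lesssim nq_n$ on $E$. By (A4), for large
$n$ every $\lambda_{\min}(\widehat\I_t)$ is at least $c_In/2$ on $E$, where
therefore $\widehat\I_t^\ominus=\widehat\I_t^{-1}$.

\smallskip\noindent\emph{Step 2: an exact identity.}
Let $w=e(\theta^0)-e+J(\theta^0)(\theta^0-\theta_t)$. The derivative of
$e(\cdot)$ is $-J(\cdot)$, so (A3) gives $\norm w\lesssim\sqrt n\,a_n^2$ on $E$.
By \eqref{eq:weights}, on $E$ the definition of the estimator reads
$\widehat\I_t(\widehat\theta_t-\theta_t)=\sum_k\Gamma^\T(e+w)$. Equivalently,
\begin{equation}
\widehat\I_t(\widehat\theta_t-\theta_t-\I_t^{-1}S_t)
=(\I_t-\widehat\I_t)\I_t^{-1}S_t+\sum_k(\Gamma-J)^\T e+\sum_k\Gamma^\T w .
\label{eq:identity}
\end{equation}
The last sum has norm $\lesssim na_n^2$.

\smallskip\noindent\emph{Step 3: one union bound.}
Given $\mathcal T_{tk}$, the vector $e=R\varepsilon$ is centered Gaussian and
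its covariance is an orthogonal projection. Let $F_{tk}$ be
$\mathcal T_{tk}$-measurable matrices with $d$ columns and norm at most a
deterministic $f$. The probability that some coordinate of some
$F_{tk}^\T e_{tk}$ exceeds $xf\sqrt{\ell_n}$ in absolute value is at most
\[
2dT_nK_f\exp(-x^2\ell_n/2)=d\exp\{(1-x^2/2)\ell_n\}.
\]
As $\ell_n\ge\log2$, it follows that
$\max_{t,k}\norm{F_{tk}^\T e_{tk}}=\OP(f\sqrt{\ell_n})$.

Apply this to $F=J$ and to $F=(\Gamma-J)\mathbf 1_{E_{tk}}$. We obtain
$\max_t\norm{S_t}=\OP(\sqrt{n\ell_n})$, and the first two terms on the right of
\eqref{eq:identity} are $\OP(q_n\sqrt{n\ell_n})$ uniformly in $t$. Multiplying
by $\widehat\I_t^{-1}$ proves the expansion, and adding $\I_t^{-1}S_t$ proves
the rate.
\end{proof}

\section{Proof of the simultaneous band}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
\emph{Step 1: reduction to independent normals.}
Each $\zeta_t=(\I_t^{-1}S_t)_1/\sqrt{v_t}$ is adapted and is standard normal
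given $\mathcal F_{n,t-1}$, so the $\zeta_t$ are independent. By (A4),
$v_t\ge(C_In)^{-1}$. On $E$, the bound
$\norm{\widehat\I_t-\I_t}\lesssim nq_n$ gives $\widehat v_t/v_t=1+O(q_n)$.
Theorem~\ref{thm:path} and $\max_t|\zeta_t|=\OP(\sqrt{\ell_n})$ then yield
\[
\max_t\bigl|(\widehat\beta_t-\beta_t)/\sqrt{\widehat v_t}-\zeta_t\bigr|
=\OP(b_n/\sqrt{\ell_n}).
\]
Put $\epsilon_n=\{(b_n+n^{-1})/\ell_n\}^{1/2}$ and $p(x)=2\{1-\Phi(x)\}$. Since
$b_n/\sqrt{\ell_n}=o(\epsilon_n)$, the coverage probability lies, up to a
uniform $o(1)$, between the two numbers $\{1-p(\tau_n\pm\epsilon_n)\}^{T_n}$.

\smallskip\noindent\emph{Step 2: the shift is negligible.}
The definition of $\tau_n$ gives $\tau_n\ge\Phi^{-1}(1-\alpha/2)>0$ and
$\alpha\le T_np(\tau_n)\le-\log(1-\alpha)$. With $p(x)\le2\exp(-x^2/2)$, this
implies $\tau_n\lesssim\sqrt{\ell_n}$, so $\epsilon_n(1+\tau_n)\to0$. For
$x\ge0$, the inequality $\phi(x)/\{1-\Phi(x)\}\le(x+\sqrt{x^2+4})/2$ of
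\citet{Birnbaum} shows that $|(\log p)'(x)|\le1+x$. Hence
$p(\tau_n\pm\epsilon_n)/p(\tau_n)\to1$, and
\[
\bigl|\{1-p(\tau_n\pm\epsilon_n)\}^{T_n}-(1-\alpha)\bigr|
\le T_n\,|p(\tau_n\pm\epsilon_n)-p(\tau_n)|\to0 .\qedhere
\]
\end{proof}

\end{document}
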